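# Averaging Schemes for Variational Inequalities under a One-Point Norm Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dafermos's iterative scheme for variational inequalities on a compact convex set converges when a certain matrix norm stays below one. That norm combines derivatives of the algorithm function taken at three unrelated points. We ask whether the three points can be taken equal. Let $\lambda$ bound the resulting one-point norm. We prove that $\lambda<1/144$ gives global linear convergence, with no averaging or with any constant averaging weight. The threshold and the rate do not depend on the dimension or the conditioning, and no symmetry is needed. The threshold cannot be raised above $(\sqrt3-1)/2$.

For separable algorithm functions with $\lambda<1$, averaging with a constant weight $a\in(0,1]$ converges when $4\lambda a<1+\lambda$. This boundary is sharp if the algorithm function may change between iterations. For a fixed separable algorithm function, $1/2$ is the largest weight that works for every $\lambda<1$. We apply these results to transportation networks.

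## 1 Introduction

Many algorithms for equilibrium problems freeze part of the problem at the current iterate and solve the simpler problem that remains. They converge when the frozen part is small compared with the part that is kept. This paper concerns how that comparison must be made.

Let $K\subseteq R^n$ be nonempty, compact and convex. We consider the variational inequality problem

$$VI(f,K):\quad \text{find } x^*\in K \text{ with } f(x^*)^t(w-x^*)\ge 0\quad \forall w\in K. \tag{1}$$

An *algorithm function* for (1) is a map $g(x,y)$, continuously differentiable near $K\times K$, with two properties. First, $g(x,x)=f(x)$. Second, the symmetric part $S(x,y)$ of $g_x(x,y)$ is positive definite on $K\times K$. For $y\in K$, let $T(y)$ be the unique $x\in K$ satisfying

$$g(x,y)^t(w-x)\ge 0\quad\forall w\in K. \tag{2}$$

We study the averaging scheme

$$x_{k+1}=x_k+a(k)\,[T(x_k)-x_k],\qquad x_1\in K,\quad 0<a(k)\le 1. \tag{3}$$

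The choice $a(k)\equiv1$ is the general iterative scheme of Dafermos [4], which includes projection, linearization and relaxation algorithms. For symmetric $g_x$, she proved convergence under the condition

$$\|g_x^{-1/2}(x_1,y_1)\,g_y(x_2,y_2)\,g_x^{-1/2}(x_3,y_3)\|<1\quad\text{for all three points of }K\times K. \tag{4}$$

Pang and Chan [9] obtained global results by comparing derivatives with one fixed matrix. Magnanti and Perakis [6] showed that a comparison of this kind need only hold as a weak inequality if $\sum_k\min(a(k),1-a(k))=\infty$. They also pointed out that the different points make (4) hard to check, and they related its diagonal version, in which all six arguments coincide, to strong-f-monotonicity.

The diagonal version cannot give global convergence. Newton's method, $g(x,y)=f(y)+f'(y)(x-y)$, has $g_y(x,x)=0$, yet for $f=\arctan$ and $K=[-2,2]$ it cycles between $2$ and $-2$. Between the diagonal version and (4) lies the **one-point norm condition**

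$$\|S^{-1/2}(x,y)\,g_y(x,y)\,S^{-1/2}(x,y)\|\le\lambda\quad\forall (x,y)\in K\times K. \tag{5}$$

We address the following question, which we have not found in the literature.

*Does (5) imply global convergence, and how much averaging does it require?*

The difference between (4) and (5) can be arbitrarily large. If $g_i(x,y)=t_i(x_i+\eta_iy_i)$, then (5) holds with $\lambda=\max_i|\eta_i|$, while (4) requires $|\eta_i|\max t_i'<\min t_i'$.

There is also reason to doubt that any $\lambda>0$ suffices. Condition (5) makes $\nabla T$ small only in a norm that changes from point to point, and it assumes no bound on that change. Pointwise bounds on the spectral radius of a Jacobian do not imply global convergence, as the counterexamples to the discrete Markus–Yamabe problem show [3].

Other approaches use different hypotheses. Zhu and Marcotte [12] work with co-coercivity in a fixed norm. Relative smoothness [2] compares Hessians pointwise, but it applies to Bregman gradient steps for minimization. When $g_x$ is symmetric, descent methods for gap functions [7] can use the direction $T(y)-y$, but they require a line search or problem-dependent step lengths. Monotonicity of $f$ alone does not make relaxation of best-response type converge, either in discrete time [10] or in continuous time [13].

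In Section 2 we show that (5) with $\lambda<1/144$ gives global convergence whenever $\sum_k a(k)=\infty$. In Section 3 we treat separable algorithm functions for all $\lambda<1$ and construct cycles. The cycles show that neither the theorem of [4] nor the averaging theorems of [6] survive if their norm conditions are simply replaced by (5) with $\lambda<1$. Section 4 considers transportation networks, and Section 5 lists open questions.

We end this introduction with some notation. Throughout, $0<\lambda<1$. With $\|u\|_S^2=u^tSu$, condition (5) says that at every point of $K\times K$,

$$|u^tg_yv|\le\lambda\|u\|_S\|v\|_S\quad\forall u,v\in R^n. \tag{6}$$

Let $\mu>0$ be a lower bound for the eigenvalues of $S$ on $K\times K$. Each map $g(\cdot,y)$ is strongly monotone with constant $\mu$. By (6), $f$ is strongly monotone with constant $(1-\lambda)\mu$. Hence (1) has a unique solution $x^*$, and $T(x^*)=x^*$.

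## 2 Averaging schemes under the one-point norm condition

In place of a norm, we construct a convex function that $T$ contracts. We begin with the classical dual gap function [1], [8] of the map $g(\cdot,x^*)$,

$$\gamma(p)=\max_{w\in K}\ g(w,x^*)^t(p-w),\qquad p\in K.$$

For $y\in K$ define

$$V(y)=\min\Big\{\tfrac12[\gamma(p_+)+\gamma(p_-)]:\ p_\pm\in K,\ \ p_+-p_-=\tfrac12(y-x^*)\Big\}.$$

Thus $V(y)$ is small when some translate of half the error vector has both ends at points of small gap.

**LEMMA 1:** The function $\gamma$ is convex and continuous, and $\gamma(x^*)=0$. The function $V$ is convex, and

$$\frac{\mu}{64}\|y-x^*\|^2\le V(y)\le\frac14\gamma(y).$$

**Proof:** The function $\gamma$ is the maximum of a compact family of affine functions. Monotonicity gives $g(w,x^*)^t(x^*-w)\le f(x^*)^t(x^*-w)\le0$, so $\gamma(x^*)=0$. The function $V$ is convex because it is a partial minimum of a convex function over a convex set.

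Taking $w=(p+x^*)/2$ shows that $\gamma(p)\ge\frac\mu4\|p-x^*\|^2$. Hence $\frac12[\gamma(p_+)+\gamma(p_-)]\ge\frac\mu{16}\|p_+-p_-\|^2$, which is the lower bound. The choice $p_-=x^*$ gives the upper bound. Q.E.D.

Inequality (2) concerns $g(\cdot,y)$, while $V$ is built from $g(\cdot,x^*)$. To pass from one to the other with (6), we must control $\|v\|_S$ for $v=y-x^*$. We have no useful pointwise bound. However, the integral of $\|v\|_S^2$ along a segment parallel to $v$ is a difference of two values of $v^tg$, and monotonicity controls such values. The next lemma carries out this argument in a triangle.

**LEMMA 2:** Let $\Delta=\{(\alpha,r):|\alpha|\le r\le18\}$, and let $m(\alpha,r,s)=(\varphi,\psi)$ be a continuously differentiable map from $\Delta\times[0,1]$ to $R^2$. Write $Q(u)=u^t(\nabla m)u$, where $\nabla$ acts on $(\alpha,r)$. Suppose that $\psi(0,0,1)\ge0$ and that, everywhere,

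$$Q(u)\ge0,\qquad (u^tm_s)^2\le Q(u)\,\varphi_\alpha\qquad\forall u\in R^2. \tag{7}$$

Then for some $0\le\alpha\le r\le12$, the points $z_\pm=(\pm\alpha,r)$ and the vertices $q_\pm=(\pm18,18)$ satisfy

$$m(z_+,0)^t(q_+-z_+)+m(z_-,0)^t(q_--z_-)\ge0 .$$

**Proof:** The reflected map $(-\varphi(-\alpha,r,s),\psi(-\alpha,r,s))$ also satisfies the hypotheses. By Cauchy's inequality, so does its average with $m$. Replacing $m$ by this average does not change the sum in the conclusion. We may therefore assume that $\varphi$ is odd and $\psi$ is even in $\alpha$. Since $\varphi_\alpha=Q(1,0)\ge0$, we have $\varphi\ge0$ for $\alpha\ge0$.

Suppose that the conclusion fails. Then

$$(18-\alpha)\varphi+(18-r)\psi<0\quad\text{for } s=0,\ \ 0\le\alpha\le r\le12. \tag{8}$$

We use two consequences of (7). First, $u=(1,0)$ gives $|\varphi_s|\le\varphi_\alpha$. Hence, for points of $\Delta$,

$$\varphi(\alpha,r,s)\le\varphi(\alpha+|s-s'|,\,r,\,s'). \tag{9}$$

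Second, let $R(\tau,r,s)$ be the value of $\tau\varphi+\psi$ at $(\tau r,r,s)$. Then $R_r=Q(\tau,1)\ge0$ and $R_s^2\le R_r\varphi_\alpha$. In particular,

$$R(\tau,r,1)\ge R(\tau,0,1)=\psi(0,0,1)\ge0. \tag{10}$$

Let $s(r)$ decrease smoothly from $1$ to $0$ on an interval $[r_1,r_2]$. Then

$$\frac{d}{dr}R(\tau,r,s(r))\ge R_r-|s'|\sqrt{R_r\varphi_\alpha}\ge-\tfrac14(s')^2\varphi_\alpha .$$

We integrate in $r$ and average over $\tau\in[\bar\tau-\frac1{10},\bar\tau]\subseteq[0,1]$. For $r>0$, the average of $\varphi_\alpha(\tau r,r,s)$ is at most $10\,\varphi(\bar\tau r,r,s)/r$. Therefore some $\tau$ in this interval satisfies

$$R(\tau,r_1,1)-R(\tau,r_2,0)\le\frac52\int_{r_1}^{r_2}\frac{s'(r)^2}{r}\,\varphi(\bar\tau r,r,s(r))\,dr. \tag{11}$$

Define the nonnegative numbers

$$A=\max\{\varphi(\alpha,r,1):0\le\alpha\le\tfrac3{10}r,\ r\le5\},\qquad B=\max\{\varphi(6,r,0):10\le r\le12\}.$$

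We bound each of them by the other.

*Step 1: $B<\frac23A$.* Use (11) with $\bar\tau=\frac1{10}$, $[r_1,r_2]=[0,5]$ and $s(r)=1-r^2/25$. By (9),

$$\varphi(r/10,r,s(r))\le\varphi(r/10+r^2/25,\,r,\,1)\le A .$$

The right side of (11) is therefore at most $A/5$. By (10), some point $z=(5\tau,5)$ with $0\le\tau\le\frac1{10}$ satisfies

$$\tau\varphi(z,0)+\psi(z,0)\ge-A/5.$$

Let $z'=(6,r')$ attain $B$. The vector $z'-z$ is a positive multiple of $(\sigma,1)$, where $\sigma=(6-5\tau)/(r'-5)\in[\tau,\frac65]$. The map $m(\cdot,0)$ is monotone and $\varphi(z,0)\ge0$, so

$$\sigma B+\psi(z',0)\ge\sigma\varphi(z,0)+\psi(z,0)\ge-A/5 .$$

By (8), $\psi(z',0)<-\frac32B$. Hence $\frac3{10}B<\frac15A$, as claimed.

*Step 2: $A\le\frac54B$.* Use (11) with $\bar\tau=\frac12$, $[r_1,r_2]=[10,12]$ and $s(r)=(12-r)/2$. By (9),

$$\varphi(r/2,r,s(r))\le\varphi(6,r,0)\le B.$$

The right side of (11) is therefore at most $B/8$. Also $R(\tau,12,0)\le0$ by (8). Thus some point $P=(10\tau,10)$ with $\frac25\le\tau\le\frac12$ satisfies

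$$R(\tau,10,1)\le B/8,\qquad \varphi(P,1)\le\varphi(10\tau+1,10,0)\le B .$$

Let $z=(\tau'r,r)$ attain $A$, with $0\le\tau'\le\frac3{10}$. Put $d=\tau-\tau'\ge\frac1{10}$. We can write $P-z$ in two ways:

$$P-z=(10-r)(\tau',1)+10d\,(1,0)=(10-r)(\tau,1)+rd\,(1,0).$$

Monotonicity gives $m(z,1)^t(P-z)\le m(P,1)^t(P-z)$. Use the first expression on the left, together with (10), and the second on the right. We obtain

$$10dA\le(10-r)B/8+rdB .$$

Hence $A\le(1-\frac r{10})\frac54B+\frac r{10}B\le\frac54B$.

The two steps give $A<\frac56A$, which is impossible. Q.E.D.

**Proposition 1:** If (5) holds with $\lambda\le1/144$, then $V(T(y))\le144\lambda\,V(y)$ for all $y\in K$.

**Proof:** Put $x=T(y)$, $v=y-x^*$, $t=V(y)$ and $\varepsilon=72\lambda\le\frac12$. Let $p_\pm=p\pm v/4$ attain the minimum that defines $V(y)$. By convexity, $\gamma(p)\le t$.

Fix $w\in K$ and set

$$q=(1-\varepsilon)w+\varepsilon p,\qquad q_\pm=(1-\varepsilon)w+\varepsilon p_\pm=q\pm18\lambda v .$$

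Define the linear map $L(\alpha,r)=\alpha\lambda v+r(q-x)/18$. Then $x+L(\Delta)$ is the possibly degenerate triangle with vertices $x,q_+,q_-$, which lies in $K$. Let

$$m(\alpha,r,s)=L^t\,g\big(x+L(\alpha,r),\ x^*+sv\big).$$

For this map,

$$Q(u)=\|Lu\|_S^2,\qquad \varphi_\alpha=\lambda^2\|v\|_S^2,\qquad u^tm_s=(Lu)^tg_yv .$$

Thus (6) gives (7). Also $\psi(0,0,1)=g(x,y)^t(q-x)/18\ge0$ by (2).

Lemma 2 now yields points $z_\pm\in K$ whose midpoint is $z=(1-\theta)x+\theta q$, for some $0\le\theta\le\frac23$, such that

$$\sum_\pm g(z_\pm,x^*)^t\big[(1-\varepsilon)(w-z_\pm)+\varepsilon(p_\pm-z_\pm)\big]\ge0. \tag{12}$$

Let $\ell(\cdot)=g(w,x^*)^t(\cdot-w)$. This affine function vanishes at $w$ and is at most $\gamma$. By monotonicity and by the definition of $\gamma$,

$$g(z_\pm,x^*)^t(w-z_\pm)\le-\ell(z_\pm),\qquad g(z_\pm,x^*)^t(p_\pm-z_\pm)\le\gamma(p_\pm).$$

Hence (12) gives $(1-\varepsilon)\ell(z)\le\varepsilon t$, and so

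$$(1-\theta)\ell(x)+\theta\varepsilon\,\ell(p)\le2\varepsilon t .$$

The number $\theta$ depends on $w$. To remove it, divide by $1-\theta$ and add the nonnegative multiple $\varepsilon(2-\frac{\theta}{1-\theta})$ of the inequality $\ell(p)\le t$. The result is

$$\ell(x)+2\varepsilon\,\ell(p)\le\Big(3+\frac1{1-\theta}\Big)\varepsilon t\le6\varepsilon t. \tag{13}$$

Now define three points of $K$ that do not depend on $w$:

$$P=2\varepsilon p+(1-2\varepsilon)x^*,\qquad p_+'=\tfrac12(P+x),\qquad p_-'=\tfrac12(P+x^*).$$

Since $\ell(x^*)\le0$, (13) gives $\ell(p_+')\le3\varepsilon t$. This holds for every $w$, so $\gamma(p_+')\le3\varepsilon t$. Convexity gives $\gamma(p_-')\le\varepsilon t$. Finally, $p_+'-p_-'=\frac12(x-x^*)$, so $V(x)\le2\varepsilon t=144\lambda t$. Q.E.D.

**THEOREM 1:** Suppose that $g$ satisfies (5) with $\lambda<1/144$. Then for every $x_1\in K$ and all weights $a(k)\in(0,1]$, the scheme (3) satisfies

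$$\|x_{k+1}-x^*\|^2\le\frac{16\,\gamma(x_1)}{\mu}\prod_{j=1}^k\big[1-(1-144\lambda)\,a(j)\big].$$

In particular, $x_k\to x^*$ whenever $\sum_ka(k)=\infty$. Convergence is linear for every constant weight, including $a(k)\equiv1$.

**Proof:** The convexity of $V$ and Proposition 1 give

$$V(x_{k+1})\le[1-a(k)+144\lambda\,a(k)]\,V(x_k).$$

Now apply Lemma 1. Q.E.D.

**Remarks:**

1. The conditioning of $g$ enters only through the factor in front of the product. For constant weights, it therefore enters the number of iterations only through a logarithm.

2. Theorem 1 and Dafermos's theorem are not comparable. Hers permits a larger constant. Ours permits an arbitrarily large norm in (4).

## 3 On the convergence of averages for separable algorithm functions

We call $g$ *separable* if $g_i$ depends only on $(x_i,y_i)$. The feasible set still couples the coordinates. Condition (5) becomes

$$|\partial_yg_i|\le\lambda\,\partial_xg_i\quad\text{on }I_i\times I_i,$$

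where $I_i$ is the projection of $K$ on the $i$th axis.

In this section we also allow iteration $k$ to use its own separable algorithm function $g^k$. All these functions must have the same diagonal $f$ and satisfy (5) with the same $\lambda$. For a weight $a$ we write

$$\beta=1-a+a\lambda,\qquad \kappa=\max(0,\ a+a\lambda-1).$$

### 3.1 Admissible averaging weights

Let $F_i(t)=\int_{x_i^*}^tf_i$ and $F(x)=\sum_iF_i(x_i)$. The function $F$ is strongly convex, and its minimum on $K$ is $F(x^*)=0$.

**LEMMA 3:** For $x,y\in I_i$, there are $z\in I_i$ and $\eta\in[-\lambda,\lambda]$ such that $x=\eta y+(1-\eta)z$ and

$$g_i(x,y)(z-t)\ge F_i(z)-F_i(t)\quad\forall t\in I_i. \tag{14}$$

**Proof:** If $x=y$, take $z=x$ and $\eta=0$. Suppose that $x<y$; the other case is symmetric. The point $z(\eta)=(x-\eta y)/(1-\eta)$ decreases with $\eta$, and $z(-\lambda)\in(x,y)$. As long as $z=z(\eta)$ lies in $I_i$,

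$$g_i(x,y)-f_i(z)=(y-z)\int_0^1(\eta\,\partial_xg_i+\partial_yg_i),$$

where the integral runs along the segment from $(z,z)$ to $(x,y)$. This difference is nonpositive at $\eta=-\lambda$. It is nonnegative at $\eta=\lambda$ if $z(\lambda)\in I_i$.

Increase $\eta$ from $-\lambda$ until either the difference vanishes or $z$ reaches the left end of $I_i$. In the first case, (14) is the gradient inequality for $F_i$. In the second case, $g_i(x,y)\le f_i(z)$ and $z\le t$, so (14) again follows from that inequality. Q.E.D.

The next proof tests (2) against a weighted average of past iterates, a device familiar from Zames–Falb multipliers [11].

**THEOREM 2:** Let the algorithm functions be separable and satisfy (5) with $\lambda<1$. Suppose that $0<a(k)\le\bar a\le1$ and

$$4\lambda\bar a<1+\lambda.$$

Then there are $\epsilon>0$, depending only on $\lambda$ and $\bar a$, and $C$, independent of $k$, such that

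$$\|x_{k+1}-x^*\|^2\le C\prod_{j=1}^k[1-\epsilon\,a(j)].$$

If $a(k)\equiv1$ and $\lambda<1/3$, we may take $1-\epsilon=3\lambda$.

**Proof:** Put $c=(1-\lambda)/(1+\lambda)$ and $\bar\kappa=\max(0,1+\lambda-1/\bar a)$. The hypothesis says that $\bar\kappa<c(1-\lambda)$. For $a\le\bar a$ we therefore have

$$\kappa\le a\bar\kappa\le c(1-\beta).$$

We carry along two auxiliary points $P,Q\in K$. They are related to the current iterate $y$ by $Q=cP+(1-c)y$. Initially $P=Q=x_1$.

Consider a step with weight $a$, and write $x=T(y)$ and $y'=(1-a)y+ax$. Define

$$P'=\beta P+\frac\kappa cQ+\Big(1-\beta-\frac\kappa c\Big)x^*,\qquad Q'=cP'+(1-c)y'.$$

Both points lie in $K$, and convexity gives

$$cF(P')\le\beta cF(P)+\kappa F(Q). \tag{15}$$

To estimate $F(Q')$, fix a coordinate $i$. Take $z$ and $\eta$ from Lemma 3 for the pair $(x_i,y_i)$, and put $\nu=1-a+a\eta\in[-\kappa,\beta]$. Then

$$Q_i'=(\beta-\nu)cP_i+(\kappa+\nu)Q_i+a(1-c)(1-\eta)z+[c(1-\beta)-\kappa]x_i^* .$$

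This is a convex combination, so

$$F_i(Q_i')\le(\beta-\nu)cF_i(P_i)+(\kappa+\nu)F_i(Q_i)+a(1-c)(1-\eta)F_i(z). \tag{16}$$

Let $p=(Q+cP)/(1+c)\in K$. Since $1-c=\lambda(1+c)$,

$$(1-c)(x_i-p_i)=(\lambda-\eta)(z-Q_i)+(\lambda+\eta)c\,(z-P_i).$$

Multiplying by $g_i(x_i,y_i)$ and using (14) twice, we obtain

$$(1-c)(1-\eta)F_i(z)\le(\lambda-\eta)F_i(Q_i)+(\lambda+\eta)cF_i(P_i)+(1-c)\,g_i(x_i,y_i)(x_i-p_i).$$

When we substitute this bound in (16), all terms involving $\eta$ cancel. We can therefore sum over $i$. Since $g(x,y)^t(x-p)\le0$ by (2),

$$F(Q')\le2a\lambda\,cF(P)+(\beta+\kappa)F(Q). \tag{17}$$

Choose $w$ slightly larger than $2\lambda/(1-\lambda)=1/c-1$, so that

$$\epsilon=1-\lambda-\max\{2\lambda/w,\ (w+1)\bar\kappa\}>0 .$$

Inequalities (15) and (17) give

$$wcF(P')+F(Q')\le(1-\epsilon a)\,[wcF(P)+F(Q)].$$

The stated bound follows from the strong convexity of $F$ and the identity $(1-c)(y-x^*)=(Q-x^*)-c(P-x^*)$. If $\bar a=1$ and $\lambda<1/3$, the choice $w=1$ gives $\epsilon=1-3\lambda$. Q.E.D.

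### 3.2 Cycling

We now construct periodic orbits by stacking the cyclic shifts of scalar sequences. Cyclic symmetrization has also been used to study cycles of the heavy-ball method [5].

**THEOREM 3:** Let $0<\lambda<1$ and $0<a\le1$.

(a) If $4\lambda a>1+\lambda$, then there are a polytope $K$ and a periodic sequence of smooth separable algorithm functions, with a common diagonal and satisfying (5), for which (3) with $a(k)\equiv a$ has a nonconstant periodic orbit.

(b) If $2\lambda(1+\lambda)a^2>1$, the same is true with a single algorithm function.

**Proof:** Either hypothesis implies $a>\frac12$ and $0<\kappa<1$. In case (b) we may assume that $2a\lambda\le1$. Otherwise we decrease $\lambda$ to $1/(2a)$, for which $2\lambda(1+\lambda)a^2=a+\frac12>1$.

*Step 1: scalar sequences.* For each $j\ge1$, set $u^j_k=0$ for $k<0$, $u_0^j=-1$ and $v_1^j=-a$. For $k\ge1$ let

$$u_k^j=h_k^j(v_k^j),\qquad v_{k+1}^j=(1-a)v_k^j+a\,u_k^j. \tag{18}$$

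The functions $h_k^j$ are as follows.

- In case (a), $h_j^j(v)=-\lambda|v|$, and $h_k^j(v)=\lambda|v|$ for $k\ne j$.
- In case (b), they do not depend on $k$. We take $h^1(v)=\lambda v$, $h^2(v)=-\lambda v$, and $h^j(v)=\lambda|v|$ for $j\ge3$.

In both cases $|u_k^j|$ and $|v_k^j|$ are at most $\beta^{k-1}$ for $k\ge1$. Moreover $u_k^j=b_k$ for $1\le k<j$, where

$$b_1=\lambda a,\qquad b_k=\lambda a\kappa\beta^{k-2}\ \ (k\ge2),\qquad b=\sum_{k\ge1}b_k=\frac{\lambda(2a-1)}{1-\lambda}.$$

*Step 2: a strict minimum.* For $m\in\mathbb Z$, let $\Gamma_\rho(m)=\sum_{j\ge1}\rho^ju^j_{j+m}$. We claim that for $\rho<1$ close to $1$,

$$\Gamma_\rho(0)<\inf_{m\ne0}\Gamma_\rho(m). \tag{19}$$

For $d\ge1$ we have $\Gamma_\rho(-d)=\rho^d(\sum_k\rho^kb_k-1)$. Also, $\Gamma_\rho(m)\to\Gamma_1(m)$ uniformly in $m\ge0$ as $\rho\to1$. It therefore suffices to show that

$$\Gamma_1(0)<\min(0,b-1)\quad\text{and}\quad\Gamma_1(0)<\inf_{m\ge1}\Gamma_1(m).$$

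In case (a), $\Gamma_1(0)=-b$ and $\Gamma_1(m)\ge0$ for $m\ge1$. The hypothesis says precisely that $b>\frac12$, so both inequalities hold.

In case (b), put $e=\sum_{k\ge3}b_k=\lambda\kappa\beta/(1-\lambda)$. Since $2a\lambda\le1$, we have $\kappa\le a(1-\lambda)$, and so $e\le b_1$. For $m\ge0$,

$$\Gamma_1(m)=-(b_1-e)\beta^m-b_2(-\kappa)^m .$$

Hence $\Gamma_1(0)<0$, and $\Gamma_1(m)-\Gamma_1(0)\ge b_2(1-\kappa)>0$ for $m\ge1$. Finally,

$$\Gamma_1(0)=b-2(b_1+b_2)=b-2\lambda(1+\lambda)a^2<b-1 .$$

This proves (19). Fix such a $\rho$. Since $|u_k^j|\le1$, inequality (19) persists if we keep only the terms $j\le J$, for $J$ large.

*Step 3: periodicity and smoothing.* Take $N>J$ and $\delta>0$.

- In case (a), each relation in (18) reads $u_k^j=\eta_k^jv_k^j$ with $\eta_k^j=\pm\lambda$. Fix these signs, put $\eta_0^j=0$, and replace $h_k^j(v)$ by $\eta_k^jv$.
- In case (b), replace $\lambda|v|$ by $\lambda\sqrt{v^2+\delta^2}$.

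Recompute (18) for $1\le k<N$, adding $\delta$ to $u_k^j$ when $k=j$. Set

$$v_0^j=v_N^j,\qquad u_0^j=-1-(1-a)v_N^j/a .$$

Extend all the data from $0\le k<N$ with period $N$. The second relation in (18) then holds for every $k$.

Choose $N$ large and then $\delta$ small. Then $u_0^j<h_0^j(v_0^j)$, and

$$\sum_{j\le J}\rho^ju^j_{j+m}>\sum_{j\le J}\rho^ju_j^j\quad\text{for all } m\not\equiv0 \pmod N. \tag{20}$$

To see (20), take $-J\le m<N-J$. At $\delta=0$ these sums differ from the truncated sums of Step 2 by $O(\beta^{N-J})$, uniformly in $m$. They also depend continuously on $\delta$.

Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta/2,\infty)$. Define

$$G_k^j(u,v)=\rho^j\chi\Big(\frac{u-\eta_k^jv}{1-\eta_k^j}\Big)\ \text{ in case (a)},\qquad G_k^j(u,v)=\rho^j\chi\big(u-h^j(v)\big)\ \text{ in case (b)}.$$

These functions satisfy $|\partial_vG_k^j|\le\lambda\,\partial_uG_k^j$, and $G_k^j(u,u)$ does not depend on $k$. Furthermore, $G_k^j(u_k^j,v_k^j)$ equals $\rho^j$ if $k\equiv j\pmod N$, and equals $0$ otherwise.

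*Step 4: stacking.* Index the coordinates of $R^{JN}$ by pairs $(j,l)$, with $1\le j\le J$ and $l$ taken modulo $N$. For a small $\delta'>0$, set

$$(X_k)_{jl}=u^j_{k+l},\qquad (Y_k)_{jl}=v^j_{k+l},\qquad g^k_{jl}(x,y)=G^j_{k+l}(x_{jl},y_{jl})+\delta'x_{jl}.$$

The $g^k$ are separable algorithm functions with a common diagonal, and they satisfy (5). In case (b) they all coincide.

Let $K$ be the convex hull of the $X_k$. The sequence $Y_k$ is periodic and satisfies $Y_{k+1}=(1-a)Y_k+aX_k$. Hence

$$Y_k=\sum_{i\ge1}a(1-a)^{i-1}X_{k-i}\in K .$$

For $\delta'=0$, we have $g^k(X_k,Y_k)^tX_{k+m}=\sum_{j\le J}\rho^ju^j_{j+m}$. By (20), for small $\delta'$,

$$g^k(X_k,Y_k)^t(X_{k+m}-X_k)>0\quad\text{for all } m\not\equiv0\pmod N .$$

Thus $X_k$ solves (2) at $y=Y_k$, and $Y_k$ is an orbit of (3). The last inequality also shows that $X_k$ is not constant, so neither is $Y_k$. Q.E.D.

**Corollary 1:** Consider separable algorithm functions satisfying (5).

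1. If the function may change between iterations, the unaveraged scheme always converges for $\lambda<1/3$ and can cycle for every $\lambda>1/3$.

2. If the function is fixed, the unaveraged scheme can cycle for every $\lambda>(\sqrt3-1)/2\approx0.366$.

3. A constant weight $a\in(0,1]$ gives global convergence for every fixed function with $\lambda<1$ if and only if $a\le1/2$.

**Proof:** Parts 1 and 2 are the case $a=1$ of Theorems 2 and 3. If $a\le\frac12$, then $4\lambda a<1+\lambda$ for every $\lambda<1$. If $a>\frac12$, then $2\lambda(1+\lambda)a^2>1$ for $\lambda$ close to $1$. Q.E.D.

**Remark:** Under the fixed-matrix conditions of [6], every constant weight in $(0,1)$ works. Part 3 shows that for separable functions, passing to the one-point condition removes exactly the weights above $1/2$.

## 4 Applications in transportation networks

Consider a network with fixed travel demands and finitely many paths, and let $K$ be its polytope of feasible link flows. Suppose that link costs $c(x,y)$ depend on the current flow $x$ and on a smoothed past flow $y$. The second argument might represent congestion left over from earlier periods, or the users' memory of it.

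We assume that $c$ is continuously differentiable and that $c_x$ is positive definite. With $g=c$, the point $T(y)$ is the user equilibrium of the current period. Scheme (3) updates the smoothed flow, and $x^*$ is the stationary equilibrium.

Condition (5) can be checked one link or one junction at a time.

**Proposition 2:** Suppose that $c(x,y)=\sum_jD_j^t\,c^j(D_jx,D_jy)$ for fixed matrices $D_j$. If each $c^j$ satisfies (6) with the constant $\lambda$, then so does $c$.

**Proof:** Let $S_j$ be the symmetric part of $c^j_x$, so that $S=\sum_jD_j^tS_jD_j$. By Cauchy's inequality,

$$|u^tc_yv|\le\lambda\sum_j\|D_ju\|_{S_j}\|D_jv\|_{S_j}\le\lambda\|u\|_S\|v\|_S .$$

Q.E.D.

**Examples:**

1. Let $c_i(x,y)=t_i(x_i+\eta_iy_i)$, with $t_i'>0$ and $0\le\eta_i<1$. By Theorem 2, the flows converge on every network for any constant smoothing weight $a\le\frac12$. If every $\eta_i<\frac13$, they converge with no smoothing. Neither statement restricts the shape of the functions $t_i$.

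   For comparison, take two parallel links with demand $d$ and $t_i(s)=s+s^4$. Condition (4) then forces $\eta_i<1/(1+4d^3)$.

2. Let $D_j$ select the links that meet at junction $j$, and let $c^j$ describe their possibly asymmetric interaction. If every $c^j$ satisfies (5) with $\lambda<1/144$, then Proposition 2 and Theorem 1 give convergence with no smoothing. The guaranteed rate is the same for all networks and all demands.

## 5 Conclusions and open questions

The three points in Dafermos's norm condition can be replaced by one at the cost of an absolute constant. Let $\lambda^*$ be the supremum of the values of $\lambda$ for which (5) guarantees global convergence of the unaveraged scheme, for every fixed algorithm function in every dimension. Theorems 1 and 3 show that

$$\frac1{144}\le\lambda^*\le\frac{\sqrt3-1}2 .$$

We do not expect the lower bound to be sharp. For fixed separable functions, Theorem 2 raises it to $1/3$. For separable functions that may change between iterations, the curve $4\lambda a=1+\lambda$ separates guaranteed convergence from possible cycling. We have not decided what happens on the curve itself.

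Two further questions remain.

*What is the value of $\lambda^*$, and is it smaller than the corresponding value for separable functions?*

*For nonseparable algorithm functions and each $\lambda<1$, is there a positive averaging weight, depending only on $\lambda$, that guarantees convergence?*

## References

[1] A. Auslender (1976), *Optimisation: Méthodes Numériques*, Masson, Paris.

[2] H.H. Bauschke, J. Bolte and M. Teboulle (2017), "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications", *Mathematics of Operations Research*, 42, 330–348.

[3] A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Mañosas (1997), "A polynomial counterexample to the Markus–Yamabe conjecture", *Advances in Mathematics*, 131, 453–457.

[4] S. Dafermos (1983), "An iterative scheme for variational inequalities", *Mathematical Programming*, 26, 40–47.

[5] B. Goujaud, A. Taylor and A. Dieuleveut (2023), "Provable non-accelerations of the heavy-ball method", arXiv:2307.11291.

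[6] T.L. Magnanti and G. Perakis (1994), "Averaging schemes for solving fixed point and variational inequality problems", Working paper OR 296-94, Operations Research Center, M.I.T.

[7] G. Mastroeni (2003), "Gap functions for equilibrium problems", *Journal of Global Optimization*, 27, 411–426.

[8] G.J. Minty (1962), "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal*, 29, 341–346.

[9] J.S. Pang and D. Chan (1982), "Iterative methods for variational and complementarity problems", *Mathematical Programming*, 24, 284–313.

[10] F. Parise and A. Ozdaglar (2017), "A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis", arXiv:1712.08277.

[11] G. Zames and P.L. Falb (1968), "Stability conditions for systems with monotone and slope-restricted nonlinearities", *SIAM Journal on Control*, 6, 89–108.

[12] D.L. Zhu and P. Marcotte (1996), "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities", *SIAM Journal on Optimization*, 6, 714–726.

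[13] "Continuous best-response dynamics in concave games" (2026), arXiv:2612.39751.
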